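# A lower bound on the prior tail for Bayesian clustering with an unknown number of binary traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class models for trait allocations place a prior on the total number of traits, partly to prevent the overclustering caused by ignoring unseen ones. We determine how far this remedy goes for beta–Bernoulli traits with gamma hyperpriors, when the number of subjects is fixed, the true partition is nontrivial and the true number of traits diverges. A model that posits less than an explicit fraction of the true number puts every subject in a separate cluster. For groups of equal size, it recovers the partition exactly between that fraction and the true number. For rare, beta-distributed traits and arbitrary group sizes we find the whole recovery window, which can be arbitrarily narrow. We deduce that a fixed prior on the number of traits gives consistent clustering under every beta law if and only if its mass near $N$ decays more slowly than every exponential in $N$. Poisson and negative binomial priors, including a published choice tuned to the data, return only singletons under some correctly specified beta laws. One additional conjugate hyperprior restores consistency.

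***Keywords:*** Bayesian clustering, feature allocation models, overclustering, posterior consistency, unseen traits.

## 1 Introduction

Feature and trait allocation models describe subjects through a list of characteristics that is not fixed in advance (Griffiths and Ghahramani, 2011; James, 2017; Campbell et al., 2018). When the list is finite, its length $N$ is usually given a Poisson or negative binomial prior, which keeps the distribution theory explicit; see Stolf et al. (2026) for a recent use in ecology. Ghilotti et al. (2025) build on these priors a mixture model that clusters subjects while estimating $N$, extending the latent class model of Dunson and Xing (2009). Their Proposition 1 shows that the odds of opening a new cluster are smaller than in a *naïve* model, in which $N$ is the number of observed traits. They conclude that the naïve model overclusters and that a random $N$ avoids the problem.

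That inequality concerns one allocation step and does not say where either posterior concentrates. Nor does the available asymptotic theory. Miller and Harrison (2014), Ascolani et al. (2023) and Ascolani (2026) let the number of subjects grow in fixed dimension. Closer to our setting, Chandra et al. (2023) show that Gaussian mixtures can degenerate to one cluster or to singletons as the dimension grows. Zhou et al. (2025, Proposition 4.1) obtain singletons for a Bernoulli mixture with a fixed uniform base law, fitted to fair coin flips. All variables are observed in these works. The bias caused by unrecorded columns is familiar in phylogenetics (Lewis, 2001; Allman et al., 2010), and sensitivity to the prior tail is familiar in the estimation of a binomial index (Kahn, 1987). We know of no result that links this tail to the recovery of a partition.

This paper provides that link for the binary model used in the application of Ghilotti et al. (2025), with fixed subjects and a diverging true number of traits $N_0$. The first contribution is a lower bound on the number of traits that the model must posit. Let $\tau=(E\theta)^2/E\theta^2$, where $\theta$ is a generic trait probability. Below $\tau N_0$ the posterior collapses to singletons. Between $\tau N_0$ and $N_0$ it is consistent, provided the groups have equal size. For such groups the naïve model is therefore either exactly right or as wrong as possible, according to whether the observed fraction of traits is above or below $\tau$.

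The second and main contribution is a matching pair of necessary and sufficient conditions on the prior for $N$. The inequality of Ghilotti et al. (2025) can be strengthened to consistency under all beta laws precisely for priors that decay more slowly than exponentially, in a local sense. None of the priors in that paper is consistent under all beta laws.

The rest of the paper proceeds as follows. Section 2 recalls the model. Section 3 studies the partition given $N$, and Section 4 characterizes the consistent priors. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Background on latent class models with unseen traits

For a law $H$ on $(0,1)$ and a vector $x\in\{0,1\}^s$ with $|x|$ ones, let
$$M_H(x)=\int\theta^{|x|}(1-\theta)^{s-|x|}H(d\theta).$$
Given a partition $C$ of the subjects $\{1,\dots,n\}$, a trait is a column $x\in\{0,1\}^n$ with law
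$$P_{C,H}(x)=\prod_{B\in C}M_H(x_B).$$
We write $M_\psi$ and $P_{C,\psi}$ when $H$ is the beta law with parameters $\psi=(a,b)$.

The model draws $N$ independent columns from $P_{C,\psi}$. Only the $k$ nonzero columns $A=(A_1,\dots,A_k)$ are observed. The likelihood, which is equation (8) of Ghilotti et al. (2025), is
$$\binom Nk P_{C,\psi}(0)^{N-k}\prod_{\ell=1}^kP_{C,\psi}(A_\ell).\tag{1}$$
A priori, $C$, $\psi$ and $N$ are independent, with laws $\rho$, $\nu$ and $\pi$. We assume throughout that $\rho$ is fixed and charges every partition, as the Pitman–Yor prior does. Under $\nu$, the parameters $a$ and $b$ are independent gamma variables with arbitrary fixed hyperparameters. The posterior is denoted by $\Pi$. Note that $\Pi(C\mid A,N)$ does not depend on $\pi$, and that the naïve posterior is $\Pi(C\mid A,N=k)$.

Let $S$ be the partition into singletons and $O$ the partition with one block. The data are generated from $N_0$ independent columns with law $P_0=P_{C_0,H_0}$. Here $C_0\notin\{S,O\}$, which is what we mean by *nontrivial*, and $H_0$ is a nondegenerate law on $(0,1)$. Put
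$$\mu=\int\theta\,dH_0,\qquad \mu_2=\int\theta^2dH_0,\qquad \tau=\frac{\mu^2}{\mu_2},\qquad c=1-P_0(0).$$
Both $\tau$ and $c$ lie in $(0,1)$. We call $c$ the *coverage*, since $k/N_0\to c$. Limits are in probability as $N_0\to\infty$, with $n$, $C_0$ and $H_0$ fixed.

## 3 Clustering with a given number of traits

### 3.1 A threshold for overclustering

We first describe the effect of positing too few traits. The true law $H_0$ need not be beta.

**Theorem 1 (Collapse threshold).** *Let $\varepsilon>0$. The following hold uniformly over the integers $N\ge k$ in the stated ranges.*

*(i) If $N/N_0\le\tau-\varepsilon$, then $\Pi(S\mid A,N)\to1$.*

*(ii) If $\tau+\varepsilon\le N/N_0\le1$, then $\Pi(S\mid A,N)\to0$. If moreover the blocks of $C_0$ have equal size, then $\Pi(C_0\mid A,N)\to1$.*

See Section S2.1 for the proof. To interpret $\tau$, append zero columns to $A$ until there are $tN_0$ columns. Two subjects of the same group then have limiting covariance $(t\mu_2-\mu^2)/t^2$, which changes sign at $t=\tau$. The theorem says that this pairwise sign decides the comparison over all partitions and all beta laws. The quantity $1/\tau-1$ is the squared coefficient of variation of $H_0$, which also measures heterogeneity in capture–recapture (Chao et al., 1992).

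**Corollary 1 (Naïve model).** *If $c<\tau$, the naïve posterior concentrates on $S$. If $c>\tau$ and the blocks of $C_0$ have equal size, it concentrates on $C_0$.*

**Example 1 (Two pairs).** Let $C_0$ consist of two pairs and let $H_0=\mathrm{Beta}(1,b_0)$. Then
$$c=\frac{4(b_0+1)}{(b_0+2)^2},\qquad \tau=\frac{b_0+2}{2(b_0+1)}.$$
The naïve model finds the two pairs if $b_0<1+\sqrt5$, and four singletons if $b_0>1+\sqrt5$.

**Example 2 (Overclustering is not inevitable).** The law $\mathrm{Beta}(0.1,10)$ has $\tau<0.1$. With groups of equal size, the naïve model is consistent as soon as one trait in ten is observed.

### 3.2 The recovery window for rare traits

For rare traits we can remove the restriction on group sizes and also treat $N>N_0$. Fix $a_0>0$ and let $y=1+1/a_0$. Let $n_w$ and $n_b$ be the numbers of pairs of subjects within and between the blocks of $C_0$. Define
$$\phi(u,z)=u\log\frac uz-u+z,\qquad \bar y=\frac{n_wy+n_b}{n_w+n_b},\qquad \Delta=n_w\phi(y,\bar y)+n_b\phi(1,\bar y).$$
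Set $t_-=1/y$, and let $t_+$ be the unique solution in $(1,\infty)$ of
$$n_b(\log t-1+1/t)=\Delta.$$

**Theorem 2 (Recovery window).** *For every $a_0>0$ and $\varepsilon>0$ there is $b_*$ with the following property. If $H_0=\mathrm{Beta}(a_0,b_0)$ with $b_0\ge b_*$, then, uniformly over $N\ge k$ in each range,*
$$\begin{aligned}
\Pi(S\mid A,N)&\to1&&\text{if }N/N_0\le t_--\varepsilon,\\
\Pi(C_0\mid A,N)&\to1&&\text{if }t_-+\varepsilon\le N/N_0\le t_+-\varepsilon,\\
\Pi(O\mid A,N)&\to1&&\text{if }N/N_0\ge t_++\varepsilon.
\end{aligned}$$

The proof is in Section S2.2. Too few traits split every group, and too many merge all of them. As $a_0\to\infty$ we have $y\to1$ and $\Delta\to0$, so both ends of the window tend to one. Averaging over the posterior of $N$ gives the following.

**Corollary 2 (Clustering requires counting).** *For every $\eta>0$ there is $a_0$ such that, for $H_0=\mathrm{Beta}(a_0,b_0)$ with any sufficiently large $b_0$,*
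$$\Pi(C_0\mid A)\le\Pi(|N/N_0-1|\le\eta\mid A)+o_P(1).$$
*This holds for every prior $\pi$, including priors that depend on the data.*

## 4 Priors for the number of traits

### 4.1 A necessary and sufficient tail condition

We now state the main result.

**Theorem 3 (Prior tail).** *Let $C_0$ be any nontrivial partition and $\pi$ a fixed prior with unbounded support. Then $\Pi(C_0\mid A)\to1$ for every beta law $H_0$ if and only if*
$$\lim_{N\to\infty}\frac1N\log\pi\big([(1-\eta)N,(1+\eta)N]\big)=0\qquad\text{for every }\eta>0.\tag{2}$$

See Section S3.1 for the proof. Every prior with a finite exponential moment violates (2), and no choice of $\rho$ or of the hyperparameters of $\nu$ compensates for this.

The failure is not due to a lack of information. The number of traits shared by two subjects, divided by $N_0$, tends to $\mu_2$ within groups and to $\mu^2<\mu_2$ between groups. The matrix $AA^T$ therefore reveals $C_0$ in the limit.

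**Example 3 (A consistent conjugate prior).** Let
$$N\mid\lambda\sim\mathrm{Poisson}(\lambda),\qquad\lambda\mid\beta\sim\mathrm{Gamma}(\alpha,\beta),\qquad\beta\sim\mathrm{Gamma}(\alpha',\beta'),$$
in the shape and rate parametrization. The density of $\lambda$ is proportional to $\lambda^{\alpha-1}(\beta'+\lambda)^{-\alpha-\alpha'}$. Hence $\lambda$ has polynomially small mass on $[N,(1+\eta/2)N]$, and Chebyshev's inequality for the Poisson law gives (2). The Gibbs sampler of Ghilotti et al. (2025) needs only the extra update $\beta\mid\lambda\sim\mathrm{Gamma}(\alpha+\alpha',\beta'+\lambda)$. This parallels the finding of Ascolani et al. (2023) that a hyperprior can repair an inconsistent Dirichlet process mixture.

### 4.2 Poisson and negative binomial priors

One might hope to escape Theorem 3 by scaling the prior with the data. Consider
$$N\mid\lambda\sim\mathrm{Poisson}(\lambda),\qquad\lambda\sim\mathrm{Gamma}(\alpha_0+\alpha_1k,\ \beta),\tag{3}$$
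where $\beta>0$ and $\alpha_0,\alpha_1\ge0$ are fixed and $\alpha_0+\alpha_1>0$. The case $\alpha_1=0$ gives all fixed negative binomial priors.

**Proposition 1.**

*(i) Under a Poisson prior with fixed mean, the conclusions of Corollary 1 hold for $\Pi(\cdot\mid A)$.*

*(ii) Under (3), $\Pi(S\mid A)\to1$ whenever $c\{1+(1+\alpha_1)/\beta\}<\tau$.*

*(iii) Under (3), for every $c\in(0,1)$ with $\alpha_1c<\beta$ there is $\tau_c<1$ such that $\Pi(S\mid A)\to1$ for every beta law $H_0$ with coverage $c$ and $\tau>\tau_c$. Such laws exist for every nontrivial $C_0$.*

The proof is in Section S3.2.

**Example 4 (The published elicitation).** In their application, Ghilotti et al. (2025, Section 6) give $N$ prior mean $1.5k$ and prior variance $15k$. This is (3) with $\alpha_0=0$, $\alpha_1=1/6$ and $\beta=1/9$. By (iii), at every coverage below $2/3$ there is a correctly specified beta law under which this procedure returns $n$ singletons.

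Collapse also occurs under strong heterogeneity. For $\mathrm{Beta}(a_0,b_0)$ we have $c\le n\mu$ and $\tau>a_0/(1+a_0)$. Thus (ii) applies for every $a_0$ once $b_0\ge11.5\,n(1+a_0)$. When $a_0=0.1$, two members of a group share about eleven times as many traits as members of different groups, and they are still separated.

## 5 Discussion

The results agree with Proposition 1 of Ghilotti et al. (2025), but they limit what can be drawn from it. That inequality holds for every $\lambda$ and $\psi$, so it holds throughout a sampler whose target concentrates on singletons. A random $N$ protects the clustering under all beta laws only if its prior satisfies (2), and Example 3 achieves this at almost no cost.

The theorems concern binary traits and are asymptotic in $N_0$ with $n$ fixed. They do not assess the *Infinito* data set, which has 44 observed traits. Poisson counts are not treated. We also do not know whether exact recovery in Theorem 1(ii) holds for unequal groups under every beta law; Theorem 2 establishes it for rare traits. Theorem 3 and the collapse statements need no assumption on group sizes.

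---

# Supplementary Material

## Organization of the Supplementary Material

Section S1 establishes three properties of the beta–Bernoulli likelihood. Section S2 proves Theorems 1 and 2, and Section S3 proves Theorem 3 and Proposition 1.

We write $h$ for the binary entropy, $\mathrm{kl}$ for the binary Kullback–Leibler divergence and $e_i$ for the $i$th unit vector. We put $T=a+b$ and $p=a/T$. Sums over $j<m$ start at $j=0$, and "w.h.p." means with probability tending to one.

## S1 Inequalities for the beta–Bernoulli likelihood

For $x\in\{0,1\}^s$ with $|x|=m$,
$$\log M_\psi(x)=\sum_{j<m}\log(a+j)+\sum_{j<s-m}\log(b+j)-\sum_{j<s}\log(T+j).\tag{S1}$$
Equivalently, after $j$ coordinates with average $\bar x_j$, the next one equals one with probability
$$(1-w_j)p+w_j\bar x_j,\qquad w_0=0,\quad w_j=j/(T+j).\tag{S2}$$

For a random $X\in\{0,1\}^s$ with $s\ge2$ and $m=|X|$, let $\bar\mu=Em/s$. When $\bar\mu\in(0,1)$, define the average correlation $r$ by
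$$\frac{E\,m(m-1)}{s(s-1)}=\bar\mu^2+r\bar\mu(1-\bar\mu).$$
Exchanging zeros and ones leaves $r$ unchanged. Expanding (S1) at $p=\bar\mu$ gives
$$E\log M_\psi(X)=-s\,h(\bar\mu)+\binom s2\frac rT+O(T^{-2}),\qquad T\to\infty.\tag{S3}$$

The first lemma is a global counterpart of (S3). Levin and Reeds (1977) give a related dispersion criterion for compound multinomial likelihoods with known mean.

**Lemma S1.** *For every $X$ as above and every $\psi$,*
$$E\log M_\psi(X)\le-s\,h(\bar\mu)+\sum_{j=1}^{s-1}\log\Big(1+\frac{rj}{T+j}\Big).$$

*Proof.* Consider the average of a concave function over $m\ge2$ equally spaced points of an interval, endpoints included. It is nondecreasing in $m$ (see Bennett and Jameson, 2000). To see this, apply concavity to
$$\frac jm=\frac jm\cdot\frac{j-1}{m-1}+\Big(1-\frac jm\Big)\frac j{m-1}$$
and sum over $j=0,\dots,m$. Hence, for $g$ concave on $[0,\infty)$ and $1\le m\le s$,
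$$\sum_{j<m}g(j)\le\frac ms\sum_{j<s}g\Big(j\,\frac{m-1}{s-1}\Big).$$
Jensen's inequality under the size-biased law of $m$ now gives
$$E\sum_{j<m}g(j)\le\bar\mu\sum_{j<s}g(ju),\qquad u=\frac{E\,m(m-1)}{(s-1)Em}=\bar\mu+r(1-\bar\mu).$$
The same bound holds for $s-m$, with $1-\bar\mu$ in place of $\bar\mu$ and $v=1-\bar\mu+r\bar\mu$ in place of $u$. By (S1),
$$E\log M_\psi(X)\le\sum_{j<s}\big\{\bar\mu\log(a+ju)+(1-\bar\mu)\log(b+jv)-\log(T+j)\big\}.$$
To conclude, use $u+v=1+r$ and Gibbs' inequality in the form $\bar\mu\log z+(1-\bar\mu)\log z'\le-h(\bar\mu)+\log(z+z')$. ∎

**Lemma S2.** *Let $X\in\{0,1\}^s$, $s\ge2$, have coordinates with common mean $\bar\mu$, and let every unit vector have positive probability. For any partition $C$, if $\sup_\psi E\log P_{C,\psi}(X)>-s\,h(\bar\mu)$, then the supremum is attained.*

*Proof.* The hypothesis forces $C$ to have a block of size at least two; let $i$ belong to it. By (S2), $P_{C,\psi}$ extends continuously to $(p,T)\in[0,1]\times[0,\infty]$. The expected logarithm is upper semicontinuous on this compact set and so has a maximizer.

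If $p\in\{0,1\}$ or $T=0$, then $P_{C,\psi}(e_i)=0$ and the value is $-\infty$. If $T=\infty$, the fitted coordinates are iid and the value is at most $-s\,h(\bar\mu)$. The maximizer is therefore interior. ∎

The next lemma is an analogue of the entropy inequality of Han (1978) for the best beta approximation of an exchangeable law.

**Lemma S3.** *Let $X\in\{0,1\}^{s_0}$ be exchangeable, with full support and positive correlation. Put $L_s(\psi)=E\log M_\psi(X_1,\dots,X_s)$ and $L_s^*=\sup_\psi L_s(\psi)$. Then $L_s^*/s$ is strictly increasing on $1\le s\le s_0$.*

*Proof.* We have $L_1^*=-h(\bar\mu)$, and $L_2^*/2>L_1^*$ by (S3). Suppose the claim holds up to $s$, where $2\le s<s_0$. By Lemma S2, choose $\psi$ with $L_s(\psi)=L_s^*$.

For $1\le j\le s$ and $w\in[0,1)$, let $G_j(w)$ be the expected log probability of $X_{j+1}$ under a Bernoulli law with parameter $(1-w)p+w\bar X_j$. Put $g_0=G_1(0)$ and $g_j=G_j(w_j)$. By (S2), $L_i(\psi)=\sum_{j<i}g_j$.

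Each $G_j$ is concave. For $j\ge2$, the mean $\bar X_j$ is the average of its leave-one-out means. Jensen's inequality and exchangeability therefore give $G_j(w)\ge G_{j-1}(w)$. By full support, this is strict when $w>0$.

Let $\psi'=s\psi/(s-1)$. It has the same $p$, and $T'=sT/(s-1)$. Direct calculation shows that, for $1\le j\le s$,
$$w_j'=\frac j{T'+j}=\xi_jw_{j-1}+(1-\xi_j)w_j,\qquad \xi_j=\frac{j(T+j-1)}{(s-1)(T'+j)}.$$
Here $\xi_0=0$ and $\xi_s=1$. The sequence is nonnegative, and it is convex because $(s-1)\xi_j=j-(T'-T+1)j/(T'+j)$. Thus $\xi_j\in[0,1]$, and
$$G_j(w_j')\ge\xi_jg_{j-1}+(1-\xi_j)g_j,$$
with strict inequality for $j=s$. Summing over $j$,
$$L_{s+1}(\psi')>\sum_{j<s}\omega_jg_j,\qquad\omega_j=1+\xi_{j+1}-\xi_j.$$
The weights $\omega_j$ are nondecreasing and add up to $s+1$.

Let $\bar g=L_s^*/s$ and $\Sigma_i=\sum_{j<i}(g_j-\bar g)$. The induction hypothesis gives $\Sigma_i\le L_i^*-i\bar g\le0$ for $i\le s$, and $\Sigma_s=0$. Summation by parts yields
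$$\sum_{j<s}\omega_j(g_j-\bar g)=-\sum_{i=1}^{s-1}(\omega_i-\omega_{i-1})\Sigma_i\ge0.$$
Hence $L_{s+1}^*>(s+1)\bar g$. ∎

## S2 Proofs of Section 3

Write $t=N/N_0$. For $x\ne0$, let $f_t(x)$ be the number of columns equal to $x$, divided by $N_0$. Let $f_t(0)=t-k/N_0$. By (1),
$$\Pi(C\mid A,N)\propto\rho(C)\int\exp\Big\{N_0\sum_xf_t(x)\log P_{C,\psi}(x)\Big\}\nu(d\psi).\tag{S4}$$
Put $R_t=P_0-(1-t)\delta_0$. The difference $f_t-R_t$ does not depend on $t$ and is $O_P(N_0^{-1/2})$.

### S2.1 Proof of Theorem 1

*Part (i).* All estimates below are uniform over $k/N_0\le t\le\tau-\varepsilon$. Let $\bar\mu_B$ and $r_B$ be the mean and average correlation of a block $B$ under the law $f_t/t$, and let $\bar\mu$ be the mean over all subjects. Then $\bar\mu_B=\mu/t+O_P(N_0^{-1/2})$. Since $\mu<c$, these means lie w.h.p. in a fixed compact subset of $(0,1)$. Consequently, for every $C$,
$$N\Big\{n\,h(\bar\mu)-\sum_{B\in C}|B|h(\bar\mu_B)\Big\}=N\sum_{B\in C}|B|\,\mathrm{kl}(\bar\mu_B,\bar\mu)=O_P(1).$$

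Under $P_0$, every pair of subjects has product moment at most $\mu_2$. Hence, for $|B|\ge2$,
$$r_B\,\bar\mu_B(1-\bar\mu_B)\le\{t\mu_2-\mu^2+o_P(1)\}/t^2.$$
So w.h.p. $r_B\le-r_0$, where $r_0=\varepsilon\mu_2/2$.

Let $C\ne S$. Apply Lemma S1 to its blocks of size at least two, and Gibbs' inequality to its singletons. The integral in (S4) is then at most
$$O_P(1)\,e^{-Nnh(\bar\mu)}\int e^{-Nr_0/(T+1)}d\nu\le O_P(1)\,e^{-Nnh(\bar\mu)}\,\frac{\int(T+1)\,d\nu}{Nr_0}.$$
For $C=S$ the integral equals $e^{-Nnh(\bar\mu)}\int e^{-Nn\,\mathrm{kl}(\bar\mu,p)}d\nu$. The variable $p$ has a positive continuous density on $(0,1)$, so the last integral is at least a constant times $N^{-1/2}$. The odds of $C$ against $S$ are therefore $O_P(N_0^{-1/2})$.

*Part (ii).* Let $K=[\max(c,\tau+\varepsilon),1]$. For $t\in K$, the measure $Q=R_t/t$ is a probability law whose coordinates have mean $\bar\mu=\mu/t$. It charges every $x\neq0$. Its marginal $Q_U$ on a proper subset $U$ has full support, because $P_0(X_U=0)>1-c\ge1-t$. On a block of $C_0$ it is exchangeable, with positive correlation because $t>\tau$.

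Define $\Phi_t(C)=\sup_\psi E_Q\log P_{C,\psi}(X)$. By (S3),
$$\Phi_t(C_0)>-n\,h(\bar\mu)=\Phi_t(S).\tag{S5}$$

Now suppose that all blocks of $C_0$ have size $s_0$. We show that
$$\Phi_t(C)<\Phi_t(C_0)\qquad\text{for every }C\ne C_0.\tag{S6}$$
Let $L_s$ and $L_s^*$ refer to the marginal of $Q$ on a true block, so that $\Phi_t(C_0)=nL_{s_0}^*/s_0$.

Let $V$ be a nonempty subset of a true block, and let $U$ be a nonempty set disjoint from that block. The vectors $X_U$ and $X_V$ are independent under $P_0$, and so
$$Q_{U\cup V}=Q_U\otimes Q_V-\frac{1-t}{t^2}\,(P_{0,U}-\delta_0)\otimes(P_{0,V}-\delta_0).$$
By (S1), $F=\log M_\psi$ is a convex function of $|x_U|+|x_V|$. Hence
$$F(x_U,x_V)-F(x_U,0)-F(0,x_V)+F(0,0)\ge0.$$
Since $t\le1$, replacing $Q_{U\cup V}$ by $Q_U\otimes Q_V$ can only increase the expectation of $F$. Conjugacy then gives
$$E_Q\log M_\psi(X_{U\cup V})\le E_Q\log M_\psi(X_U)+E_Q\,L_{|V|}\big(a+|X_U|,\ b+|U|-|X_U|\big).$$
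The last term is strictly less than $L_{|V|}^*$. Indeed, $|X_U|$ is nondegenerate, and by (S1) the function $L_{|V|}$ is strictly concave along each line on which $a+b$ is constant.

Split each block of $C$ into its nonempty intersections $V$ with the true blocks, and apply this bound repeatedly. Together with Lemma S3, this gives
$$E_Q\log P_{C,\psi}(X)\le\sum_VL_{|V|}^*\le nL_{s_0}^*/s_0.$$
The first inequality is strict if some block of $C$ meets two true blocks. The second is strict if some true block is split. For $C\ne C_0$, at least one of them is strict at every $\psi$. By Lemma S2, either $\Phi_t(C)$ is attained or $\Phi_t(C)\le-n\,h(\bar\mu)$. In view of (S5), both cases give (S6).

It remains to pass to the posterior. Let $C$ satisfy $\Phi_t(C)<\Phi_t(C_0)$ on $K$, and fix $t\in K$. Choose $\delta\in(0,1)$ and a compact set $W\subset(0,\infty)^2$ with $\nu(W)>0$ such that
$$\inf_{\psi\in W}\sum_xR_t(x)\log P_{C_0,\psi}(x)>(1-\delta)t\Phi_t(C)+2\delta.$$
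Every nonnegative vector $f$ close enough to $R_t$ satisfies $f\ge(1-\delta)R_t$. Since log probabilities are nonpositive, for $f$ close enough we get
$$\sup_\psi\sum_xf(x)\log P_{C,\psi}(x)\le(1-\delta)t\Phi_t(C)\le\inf_{\psi\in W}\sum_xf(x)\log P_{C_0,\psi}(x)-\delta.$$
If $f_{N/N_0}$ lies in this neighborhood, (S4) bounds the odds of $C$ against $C_0$ by a constant times $e^{-\delta N_0}$. Finitely many such neighborhoods cover $\{R_t:t\in K\}$, and w.h.p. their union contains $f_{N/N_0}$ for every $N$ in the stated range. Applying this to (S5) and (S6) proves the two assertions. ∎

### S2.2 Proof of Theorem 2

Since $\tau=t_-\{1+1/(a_0+b_0)\}>t_-$, the first range follows from Theorem 1(i). From now on $t\ge t_-+\varepsilon$.

In Steps 1–4, asymptotic notation refers to $\mu=a_0/(a_0+b_0)\to0$, with constants depending only on $C_0$, $a_0$ and $\varepsilon$. We work on the event that $|f_t(x)/P_0(x)-1|\le\mu$ for all $x\ne0$. For each fixed $\mu$, this event holds w.h.p.

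By (S1), for $x\in\{0,1\}^s$,
$$\frac{M_\psi(x)}{M_\psi(0)}=\prod_{j<|x|}\frac{a+j}{b+s-1-j}.\tag{S7}$$
Put $y_{ij}=y$ if $C_0$ joins $i$ and $j$, and $y_{ij}=1$ otherwise. On our event, $f_t(x)\asymp\mu^{|x|}$ for $x\ne0$, and
$$f_t(0)=t-n\mu+O(\mu^2),\quad f_t(e_i)=\mu+O(\mu^2),\quad f_t(e_i+e_j)=\mu^2y_{ij}+O(\mu^3).\tag{S8}$$
Writing $P=P_{C,\psi}$, we also get from (S7)
$$\frac{P(e_i+e_j)P(0)}{P(e_i)P(e_j)}=\begin{cases}1&\text{if }C\text{ separates }i\text{ and }j,\\[2pt] \big(1+\frac1a\big)\frac{b+s-1}{b+s-2}&\text{if they share a block of size }s.\end{cases}\tag{S9}$$

Up to a factor free of $(C,\psi)$, the integrand in (S4) is $\exp\{-N_0D_t(C,\psi)\}$, where
$$D_t(C,\psi)=\sum_x\phi\big(f_t(x),tP(x)\big)=\sum_xf_t(x)(z_x-1-\log z_x),\qquad z_x=\frac{tP(x)}{f_t(x)}.$$
Every summand is nonnegative. We compare $D_t/\mu^2$ with
$$J_t(C)=\min_{z\ge1/t}\Big\{\sum_{\{i,j\}\text{ joined by }C}\phi(y_{ij},z)+\sum_{\{i,j\}\text{ separated by }C}\phi(y_{ij},1/t)\Big\}.$$

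*Step 1: the unique minimizer of $J_t$ is $C_0$ for $t_-<t<t_+$, and $O$ for $t>t_+$.*

Since $y>1/t$, we have $J_t(C_0)=n_b\phi(1,1/t)<J_t(S)$. Let $(C,z)$ be a minimizing pair, so that $z>1/t$. At this $z$, joining a pair changes the cost by $z-1/t-y_{ij}\log(tz)$. Call this change $\delta_w$ for pairs within true blocks and $\delta_b$ for the others. Then $\delta_w<\delta_b$, and $\delta_w<0$ because $C$ improves on $S$.

If $\delta_b>0$, minimality forces $C=C_0$. If $\delta_b<0$, it forces $C=O$. If $\delta_b=0$, the same $z$ is optimal for both $C_0$ and $O$. This is impossible, because their unique optimal values of $z$ are $y$ and $\max(\bar y,1/t)<y$.

It remains to compare $C_0$ with $O$. For $t\le1$ we have $J_t(O)>J_t(C_0)$, because $\phi(1,\cdot)$ is strictly increasing on $[1/t,\infty)$ and $\phi(y,1/t)>0$. For $t>1$ we have $J_t(O)=\Delta$, while $J_t(C_0)$ increases strictly and equals $\Delta$ at $t_+$.

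*Step 2: upper bounds.*

Take $(C,z)=(C_0,y)$ if $t\le t_+$, and $(C,z)=(O,\bar y)$ if $t>t_+$. Let $a_t=1/(tz-1)$ and $b_t=ta_t/\mu$, and define
$$W_t=[a_t,(1+\mu)a_t]\times[b_t,(1+\mu)b_t].$$
Uniformly in $t$ and $\psi\in W_t$, we have $a\asymp1/t$ and $b\asymp1/\mu$, and
$$a/b=(\mu/t)\{1+O(\mu)\},\qquad(a+1)/b=\mu z\{1+O(\mu)\}.$$
By (S7), $tP(0)=t-n\mu+O(\mu^2)$ and $tP(e_i)=\mu+O(\mu^2)$. Also, $tP(e_i+e_j)/\mu^2$ equals $z+O(\mu)$ for joined pairs and $1/t+O(\mu)$ for separated pairs. Finally, $tP(x)\asymp\mu^{|x|}$ for $|x|\ge3$. This last estimate is uniform for large $t$, since $O$ has one block and the factor $a$ appears only once.

With (S8), these estimates give
$$D_t(C,\psi)\le\mu^2J_t(C)+O(\mu^3),\qquad\psi\in W_t.$$
Moreover $\nu(W_t)\ge\kappa_\mu t^{-\alpha_a}$, where $\alpha_a$ is the shape parameter of the prior on $a$ and $\kappa_\mu>0$ does not depend on $t$.

*Step 3: a lower bound for large $t$.*

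Let $C\ne O$, and choose $i$ and $j$ separated by $C$. By (S8) and (S9),
$$\frac{z_{e_i+e_j}\,z_0}{z_{e_i}z_{e_j}}=\frac{1+O(\mu)}{t\,y_{ij}}.$$
For small $\mu$, the four values $|\log z_x|$ therefore add up to at least $\log t-1$, and the four weights $f_t(x)$ are at least $\mu^2/2$. Since $z-1-\log z\ge\max(0,|\log z|-1)$,
$$\inf_\psi D_t(C,\psi)\ge\mu^2(\log t-5)/2.$$
Fix $\bar t>t_++\varepsilon$ such that $(\log t-5)/2\ge\Delta+1+(\log t)/4$ for all $t\ge\bar t$.

*Step 4: uniformly in $t\le\bar t$, we have $\inf_\psi D_t(C,\psi)\ge\mu^2\{J_t(C)-o(1)\}$.*

The function $J_t(C)$ is bounded on this range, so it suffices to consider $\psi$ with $D_t(C,\psi)=O(\mu^2)$. For such $\psi$, (S8) forces $z_0=1+o(1)$, $z_{e_i}=1+o(1)$ and $z_{e_i+e_j}\asymp1$. If $i$ and $j$ share a block of size $s$, then
$$\frac{a+1}{b+s-2}=\frac{P(e_i+e_j)}{P(e_i)}=O(\mu),$$
so $b\to\infty$. Put $z=(1+1/a)/t\ge1/t$. By (S9), $tP(e_i+e_j)/\mu^2$ equals $z\{1+o(1)\}$ for joined pairs and $\{1+o(1)\}/t$ for separated pairs. These quantities stay in a compact subset of $(0,\infty)$. Keeping only the terms of $D_t$ with $|x|=2$ proves the claim.

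*Conclusion.*

By Step 1 and continuity, the minimizer of $J_t$ beats every other partition by at least some $\delta>0$ on the compact set $[t_-+\varepsilon,t_+-\varepsilon]\cup[t_++\varepsilon,\bar t]$. Fix any sufficiently small $\mu$.

On that set, Steps 2 and 4 bound the odds of any other partition against the minimizer by a constant times $e^{-N_0\mu^2\delta/2}$. For $t\ge\bar t$, Steps 2 and 3 bound the odds of any $C\neq O$ against $O$ by a constant times $t^{\alpha_a-N_0\mu^2/4}$. Both bounds tend to zero uniformly as $N_0\to\infty$. ∎

## S3 Proofs of Section 4

Let $\Lambda(N,C)$ be the integral of (1) with respect to $\nu$. Let $\hat Q$ be the empirical law of the observed columns, and put $\hat\Lambda=\prod_\ell\hat Q(A_\ell)\le1$. The following bounds adapt the argument of Schwartz (1965).

**Lemma S4.**

*(a) For all $N$ and $C$, $\Lambda(N,C)\le\hat\Lambda$.*

*(b) There is $\delta>0$ such that w.h.p. $\Lambda(N,C)\le\hat\Lambda e^{-\delta N_0}$ for all $N$ and all $C\ne C_0$.*

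*(c) Let $H_0$ be beta, $t>c$ and $\delta'>0$. There is $\eta>0$ such that w.h.p., for all $N$ with $|N/N_0-t|\le\eta$,*
$$\Lambda(N,C_0)\ge\hat\Lambda\exp\big[-N_0\{t\,\mathrm{kl}(c/t,c)+\delta'\}\big].$$

*Proof.* Let $Q_{C,\psi}$ and $Q_0$ be the laws $P_{C,\psi}$ and $P_0$ conditioned on $x\ne0$. Then $\hat Q\to Q_0$. With $q=1-P_{C,\psi}(0)$, the likelihood (1) equals
$$\hat\Lambda\cdot\binom Nkq^k(1-q)^{N-k}\cdot\exp\{-k\,\mathrm{KL}(\hat Q,Q_{C,\psi})\}.$$
This proves (a).

For (b), let $C\ne C_0$. Since $C_0$ is nontrivial, there are a pair $\{i,j\}$ joined by $C_0$ and a pair $\{i',j'\}$ separated by $C_0$ such that $C$ separates the first or joins the second. Under $Q_{C,\psi}$, product moments take one value on joined pairs and a smaller value on separated pairs. Thus $x_ix_j-x_{i'}x_{j'}$ has nonpositive mean under $Q_{C,\psi}$ for every $\psi$. Under $Q_0$ its mean is $(\mu_2-\mu^2)/c>0$. Pinsker's inequality and $k/N_0\to c$ give (b).

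For (c), the binomial factor is at least $(N+1)^{-1}\exp\{-N\,\mathrm{kl}(k/N,q)\}$. Restrict the integral to a small neighborhood of the true beta parameters, which has positive $\nu$-mass. There, $q$ is close to $c$, and w.h.p. $\mathrm{KL}(\hat Q,Q_{C_0,\psi})$ is uniformly small. For small $\eta$, w.h.p. $k/N$ is close to $c/t$. Continuity gives the bound. ∎

### S3.1 Proof of Theorem 3

Write $I(N)=[(1-\eta)N,(1+\eta)N]$.

*Sufficiency.* Apply Lemma S4(b), and then Lemma S4(c) with $t=1$ and $\delta'=\delta/2$. For the resulting $\eta$, w.h.p.
$$\Pi(C\ne C_0\mid A)\le\frac{e^{-\delta N_0/2}}{\rho(C_0)\,\pi(I(N_0))}.$$
This tends to zero by (2).

*Necessity.* It suffices to treat $\eta<1/4$. Fix $\kappa>0$ and take $a_0$ from Corollary 2. Choose $b_0$ so large that the corollary applies and
$$\mu<c<1/4,\qquad\mu^{2n\mu}(1-2\mu)^n\ge e^{-\kappa}.$$
Consistency under this $H_0$ and Corollary 2 imply that $\Pi(N\in I(N_0)\mid A)\to1$.

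The data contain at most $2n\mu N_0$ ones w.h.p. Keep only the partition $S$ and the values $p\in[\mu,2\mu]$, and set $\gamma=\rho(S)\,\nu(\mu\le p\le2\mu)>0$. Then w.h.p.
$$\sum_C\rho(C)\Lambda(N,C)\ge\gamma e^{-\kappa N_0}\qquad\text{for all }k\le N\le N_0.$$
By Lemma S4(a), the left side is at most one for every $N$.

The interval $I(\lfloor N_0/2\rfloor)$ is disjoint from $I(N_0)$ and is w.h.p. contained in $[k,N_0]$. For every large $N_0$, there is therefore a data set that satisfies all these bounds and gives $I(N_0)$ more posterior mass than $I(\lfloor N_0/2\rfloor)$. Hence, for some $N_*$, we obtain the deterministic inequality
$$\pi(I(N_0))>\gamma e^{-\kappa N_0}\,\pi(I(\lfloor N_0/2\rfloor)),\qquad N_0\ge N_*.$$
In particular, $\pi(I(N_0))>0$ for all $N_0\ge N_*$. Iterating until the argument falls in $[N_*,2N_*)$ gives
$$\pi(I(N_0))\ge\gamma^{\log_2N_0}\,e^{-2\kappa N_0}\min_{N_*\le N<2N_*}\pi(I(N)).$$
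Thus $\liminf N_0^{-1}\log\pi(I(N_0))\ge-2\kappa$. Since $\kappa$ is arbitrary, (2) follows. ∎

### S3.2 Proof of Proposition 1

By (1), given $(A,C,\psi,\lambda)$, the variable $N-k$ is Poisson with mean $\lambda P_{C,\psi}(0)\le\lambda$.

*(i)* For fixed $\lambda$, the posterior of $N/N_0$ therefore concentrates at $c<1$, and Theorem 1 applies.

*(ii)* Put $\alpha=\alpha_0+\alpha_1k$. Given $(A,C,\psi)$, the law of $\lambda$ is $\mathrm{Gamma}(\alpha+k,\ \beta+1-P_{C,\psi}(0))$. It is stochastically smaller than $\mathrm{Gamma}(\alpha+k,\beta)$. By Chebyshev's inequality, for every $\varepsilon>0$ the posterior concentrates on
$$N/N_0\le c\{1+(1+\alpha_1)/\beta\}+\varepsilon.$$
Theorem 1(i) completes the proof.

*(iii)* Choose $t_0$ with $\max(c,\alpha_1c/\beta)<t_0<1$. There is $g>0$, depending only on $c$, $t_0$ and the constants in (3), such that w.h.p., for all $N\ge t_0N_0$,
$$\frac{\pi(N+1)}{\pi(N)}=\frac{\alpha+N}{(N+1)(1+\beta)}\le e^{-g}.$$
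As $t\to1$ we have $t\,\mathrm{kl}(c/t,c)=O((1-t)^2)$. We can therefore choose $\zeta>0$ such that $t_1=1-3\zeta$ exceeds $t_0$ and $t_1\mathrm{kl}(c/t_1,c)<g\zeta$. This choice depends on $H_0$ only through $c$.

Let $N_1=\lfloor t_1N_0\rfloor$. By Lemma S4(a) and (c), w.h.p.
$$\Pi\big(N\ge(1-\zeta)N_0\mid A\big)\le\frac{\pi\big([(1-\zeta)N_0,\infty)\big)}{\rho(C_0)\,\pi(N_1)\,e^{-g\zeta N_0}}\le\frac{e^{-g\zeta N_0}}{\rho(C_0)(1-e^{-g})}.$$
Theorem 1(i) gives the claim with $\tau_c=1-\zeta$.

Finally, we check that such beta laws exist. For fixed $T_0=a_0+b_0$, the coverage is continuous in $\mu$ and lies between $\mu$ and $n\mu$. Some $\mu\in[c/n,c]$ therefore gives coverage $c$. For that law,
$$\frac1\tau=1+\frac{1-\mu}{\mu(T_0+1)}\le1+\frac n{c(T_0+1)},$$
so $\tau>\tau_c$ when $T_0$ is large. ∎
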